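\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{\Large\bf A Short Proof of the Convergence Rate\\
under Ranking Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under ranking differential privacy, each user shares only a randomly perturbed
ranking, and a ranking function must be learned from these synthetic rankings.
The main theorem of \citet{xu2023} bounds the excess risk of the learned function
in terms of the users' privacy preferences. Its proof combines symmetrization,
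chaining, peeling and Talagrand's inequality. This paper proves the theorem in
about one page, from a single grid in the parameter space and the inequality
$\exp(-z)\le 1-z+z^2$. The printed theorem carries a side condition that keeps its
rate from vanishing. The same proof removes this condition for the logistic and
exponential losses, and for the $\psi$-loss when the raw rankings have complete
consensus. Two examples show that the condition cannot be deleted outright.
\end{abstract}

\section{Introduction}
A preference ranking tells a recommender system what a user likes, and for the
same reason it is sensitive. \citet{xu2023} introduced $\epsilon$-ranking
differential privacy, which hides the position of any one item, and achieved it by
releasing a draw from a Mallows model \citep{mallows1957} centered at the true
ranking. Their main theorem (Theorem~3 there) measures the cost of this protection
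in personalized ranking, through an exponential tail bound for the excess risk of
a penalized pairwise estimator.

The related literature has two parts. On the side of privacy, \citet{xu2025}
debiased randomized response for rank aggregation, and \citet{chen2026} released a
private binary partition in place of a full ranking. On the side of learning
theory, fast rates are usually derived from local Rademacher complexities
\citep{bartlett2005,vanderlaan2026}. \citet{mehta2014} and \citet{vanerven2015}
took a more direct route, applying the Cram\'er--Chernoff method to each function
with a large excess risk. To our knowledge, the original argument, which follows
the first route, is the only one given for the theorem of \citet{xu2023}.

In this paper, we follow the second route. The ranking functions are uniformly
Lipschitz in their parameters, so rounding the parameters to a grid changes the
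empirical risk by a small deterministic amount. The logarithmic factor already
present in the rate pays for a union bound over this grid. At each grid point, one
comparison between the first two moments of the excess loss suffices.

This gives three results. First, we prove the printed theorem with explicit
constants, using no lemma of \citet{xu2023} and no empirical process theory.
Second, we treat rates that tend to zero, which are the intended application
although the printed side condition excludes them. The original proof relies on
two auxiliary inequalities. Our proof applies whenever they hold, and needs neither
for the logistic and exponential losses. Third, we show that each inequality can
fail under the stated assumptions, and that the vanishing rate can then be false.
In particular, the Mallows mechanism can reverse a pairwise majority.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:pre} describes the
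mechanism and the estimator. Section~\ref{sec:main} states the theorem and compares
its proof with earlier ones. Section~\ref{sec:psi} treats the $\psi$-loss and gives
the two examples. Section~\ref{sec:sum} concludes, and the Supplementary Materials
contain every proof.

\subsection{Notation}\label{sec:not}
We write $[m]=\{1,\ldots,m\}$, $\Upsilon(m)$ for the set of permutations of $[m]$,
and $I(\cdot)$ for the indicator function. For $\phi\in\Upsilon(m)$, the rank of
item $i$ is $\phi(i)$, and $\phi^{ij}$ is $\phi$ with the ranks of $i$ and $j$
exchanged. The number of unordered pairs of items that $\phi$ and $\sigma$ put in
the same order, called concordant pairs, is $T(\phi,\sigma)$.

\section{Preliminaries}\label{sec:pre}
This section recalls the setting of \citet{xu2023}.

\subsection{Ranking Data and The Mallows Model}
There are $m\ge2$ items with fixed features $\bm y_1,\ldots,\bm y_m$. User $u$ has
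features $\bm x_u$, a privacy preference $\epsilon_u>0$ and a raw ranking $\Phi_u$.
Put
\[
q_u=\exp\big(\epsilon_u/(m-1)\big),\qquad \Psi_u=\frac{q_u+1}{q_u-1}\ge1 .
\]
The synthetic ranking $\wt\Phi_u$ is built by inserting the items one at a time in
the order of $\Phi_u$. Each item is placed after exactly $k$ of the earlier ones
with probability proportional to $q_u^k$. Such an insertion creates $k$ concordant
pairs and disturbs no earlier pair, so
\begin{equation}\label{eq:mallows}
\PP(\wt\Phi_u=\sigma\mid \bm x_u,\epsilon_u,\Phi_u=\phi)\propto q_u^{T(\phi,\sigma)} .
\end{equation}
The value $\epsilon_u=\infty$ means $\wt\Phi_u=\Phi_u$ and $\Psi_u=1$. The records
$(\bm x_u,\epsilon_u,\Phi_u,\wt\Phi_u)$, $u\in[n]$, are i.i.d. Given
$(\bm x_u,\epsilon_u)$, let $p_u$ be the law of $\Phi_u$, and let $\eta_{uij}$ and
$\wt\eta_{uij}$ be the probabilities of $\Phi_u(i)>\Phi_u(j)$ and of
$\wt\Phi_u(i)>\wt\Phi_u(j)$.

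\subsection{Differentially Private Personalized Ranking}
It is convenient to write sums over pairs as expectations. Draw an ordered pair
$(i,j)$ of distinct items uniformly and independently of the users, and set
\begin{gather*}
Y=\mathrm{sign}\big(\wt\Phi_u(i)-\wt\Phi_u(j)\big),\qquad
g_f=f(\bm x_u,\bm y_i)-f(\bm x_u,\bm y_j),\\
w=|2\eta_{uij}-1|,\qquad \wt w=|2\wt\eta_{uij}-1| .
\end{gather*}
The synthetic ranking risk of a ranking function $f$, and its risk under a
surrogate loss $\upsilon$, are
\[
\wt R(f)=\tfrac12\PP(Yg_f\le0),\qquad
\wt R_\upsilon(f)=\tfrac12\E\,\upsilon(Yg_f).
\]
The empirical risk $\wt R_{n,\upsilon}(f)$ is the average of
$\frac12\upsilon(Yg_f)$ over the $n$ users and all $m(m-1)$ ordered pairs. For a
class $\F$, a penalty $J\ge0$ and $\lambda_n\ge0$, the estimator is any
\[
\wt f\in\argmin_{f\in\F}\ \wt R_{n,\upsilon}(f)+\lambda_nJ(f).
\]

Write $e(f,f')=\wt R(f)-\wt R(f')$ and
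$e_\upsilon(f,f')=\wt R_\upsilon(f)-\wt R_\upsilon(f')$. Let $f^*$ minimize the
ranking risk of the raw rankings, and let $\wt f^*$ minimize $\wt R_\upsilon$, both
over all ranking functions. As in \citet{xu2023}, the loss is required to be such
that $\wt f^*$ also minimizes $\wt R$. Hence $e(f,f^*)\le e(f,\wt f^*)$.

\section{Consistency in Differentially Private Personalized Ranking}\label{sec:main}
This section lists the assumptions, states the theorem, and explains what its
proof saves.

\subsection{Convergence Rate}
The assumptions are those of \citet{xu2023}, with the conventions used in their
proof made explicit.

\begin{assumption}\label{as:conv}
There are $\alpha>0$ and $\delta_0\in(0,1]$ such that, for $f\in\F$ and
$0<\delta\le\delta_0$, $e_\upsilon(f,\wt f^*)\le\delta$ implies
$e(f,\wt f^*)\le\delta^\alpha$.
\end{assumption}

\begin{assumption}\label{as:approx}
Some $f_0\in\F$ satisfies $e_\upsilon(f_0,\wt f^*)=0$.
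\end{assumption}

Put $J_0=\max\{J(f_0),1\}$. The excess loss
$\Delta_f=\frac12\{\upsilon(Yg_f)-\upsilon(Yg_{f_0})\}$ then has mean
$\E\Delta_f=e_\upsilon(f,\wt f^*)\ge0$ for every ranking function $f$, whether or
not $f\in\F$.

\begin{assumption}\label{as:noise}
There are $C_2\ge1$ and $0<\gamma\le\infty$ such that
$\PP(w\le b\mid\epsilon_u)\le C_2b^\gamma$ for all $b\ge0$.
\end{assumption}

This is the low-noise condition. It is automatic for $b\ge1$, and it means $w=1$
when $\gamma=\infty$. \citet{xu2023} impose it for every user, and we need it only
at every privacy level. Their sub-Gaussian assumption on $\Psi_u$ is not needed,
because privacy enters only through
\[
\Lambda=\E^{\frac1{1+\gamma}}(\Psi_u^\gamma)\ge1 ,
\]
which is read as the essential supremum of $\Psi_u$ when $\gamma=\infty$.

\begin{assumption}\label{as:lip}
Each $f\in\F$ has a parameter $\Theta_f\in[-C_\F,C_\F]^d$, and for $f,f'\in\F$,
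\[
\big(f(\bm x_u,\bm y_i)-f'(\bm x_u,\bm y_i)\big)^2\le
C_1\big(\|\bm x_u\|_2^2+\|\bm y_i\|_2^2\big)\|\Theta_f-\Theta_{f'}\|_\infty^2 .
\]
Moreover, $\|\bm x_u\|_2^2+\|\bm y_i\|_2^2\le M^2$, and $\upsilon$ is $K$-Lipschitz
on an interval $\mathcal T$ containing all values of $\pm g_f$, $f\in\F$.
\end{assumption}

Here $d$ is the number $|\Theta|$ of \citet{xu2023}, who invoke bounded features
and a Lipschitz loss in the proofs of their Lemmas 8 and 9. With
$B=\max\{1,2KMC_\F\sqrt{C_1}\}$, Assumption~\ref{as:lip} gives
\begin{equation}\label{eq:lip}
|\Delta_f-\Delta_{f'}|\le\frac{B}{2C_\F}\|\Theta_f-\Theta_{f'}\|_\infty
\quad\text{and}\quad|\Delta_f|\le B\qquad\text{for }f,f'\in\F .
\end{equation}

\begin{lemma}\label{lem:tail}
Let Assumptions \ref{as:approx} and \ref{as:lip} hold, and let
$\beta,\delta\in(0,1]$, $V\ge B$ and $\lambda_nJ_0\le\delta/2$. If
\begin{equation}\label{eq:mom}
\beta\,\E\Delta_f^2\le V\,\E\Delta_f
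\qquad\text{for all $f\in\F$ with $\E\Delta_f\ge\delta$},
\end{equation}
then
$\PP\big(e_\upsilon(\wt f,\wt f^*)\ge\delta\big)\le
(5B/\delta)^d\exp\{-n\beta\delta/(64V)\}$.
\end{lemma}

Lemma~\ref{lem:tail} is the only step that involves the sample. The theorem
follows by checking \eqref{eq:mom} with $\beta=\delta^{1/(1+\gamma)}/\Lambda$. Its
rate is
\[
r_n=\E^{\frac1{\gamma+2}}(\Psi_u^\gamma)
\Big(\frac{d\log(n/d)}{n}\Big)^{\frac{\gamma+1}{\gamma+2}}
=\Big(\frac{\Lambda d\log(n/d)}{n}\Big)^{\frac{\gamma+1}{\gamma+2}} .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:conv}--\ref{as:lip} hold, let $n\ge3d$, and suppose that
one of the following holds with a constant $A>0$ or $\mu>0$:
\begin{itemize}
\item[(a)] $\E(\Psi_u^\gamma)\le A\delta_n$;
\item[(b)] $\upsilon$ is $\mu$-strongly convex on $\mathcal T$;
\item[(c)] $\E(\wt w\Delta_f^2)\le A\,\E\Delta_f$ for all $f\in\F$, and
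$\wt w\ge w/\Psi_u$ almost surely.
\end{itemize}
There are $C_0,C_4>0$, depending only on $A,\mu,B,K,C_2$, such that whenever
$C_0r_n\le\delta_n\le\delta_0$ and $\lambda_nJ_0\le\delta_n/2$,
\begin{equation}\label{eq:main}
\PP\big(e(\wt f,f^*)\ge\delta_n^\alpha\big)\le
\exp\Big(-C_4\,n\,\E^{-\frac1{1+\gamma}}(\Psi_u^\gamma)\,
\delta_n^{\frac{\gamma+2}{\gamma+1}}\Big).
\end{equation}
The same bound holds for $e(\wt f,\wt f^*)$.
\end{theorem}

Theorem~3 of \citet{xu2023} asserts \eqref{eq:main}, with a further factor $8C_3$,
when $\E(\Psi_u^\gamma)=O(\delta_n)$, $r_n=O(\delta_n)$ and
$\lambda_nJ_0\asymp\delta_n$. It is therefore case (a), with the implied constants
made explicit. For other implied constants one applies \eqref{eq:main} to a
constant multiple of $\delta_n$. Some such convention is unavoidable, since a heavy
penalty can by itself force a large excess risk. The last step of the original
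proof also takes $\lambda_nJ_0$ to be a fraction of $\delta_n$.

Because $\Psi_u\ge1$, condition (a) prevents $\delta_n$ from tending to zero,
although Corollary~1 of \citet{xu2023} uses the theorem with $\delta_n\asymp r_n$.
Cases (b) and (c) permit that choice. Case (b) covers the logistic and exponential
losses with bounded score differences, for every law of the raw rankings; the
original proof also takes the loss to be bounded. Case (c) consists of what the
original proof relies on. Its first inequality follows by Lipschitz continuity from
a lower bound asserted in the proof of their Lemma~8, and its second is part of
their Theorem~1. Section~\ref{sec:psi} examines when these two inequalities hold.

\subsection{Comparison to Existing Proofs}
The original proof splits $\F$ into shells indexed by both risk and penalty. On
each shell it symmetrizes, bounds an entropy integral, solves an inequality for the
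Rademacher complexity and applies Talagrand's inequality. It then sums a double
series. Lemma~\ref{lem:tail} replaces all of these steps with Markov's inequality
and a union bound.

The closest arguments are the following. \citet{mehta2014}, from whom we take the
plan of Lemma~\ref{lem:tail}, bound the exponential moment by solving a moment
problem, and need a separate localization theorem for infinite classes.
\citet[Chapter~7]{steinwart2008} treat finite classes by applying Bernstein's
inequality to reweighted excess losses, under a variance bound with a fractional
exponent. Here we fix the level $\delta$ first, so the linear inequality
\eqref{eq:mom} is enough and a quadratic bound on the exponential finishes the
argument.

The remaining ingredients are also classical. Uniform-norm nets were used by
\citet{cucker2002}. The midpoint argument in case (b) appears in
\citet{bartlett2006}, and the truncation of the margin in case (c) appears in
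\citet{tsybakov2004}.

\section{The $\psi$-Loss and Limits of the Theorem}\label{sec:psi}
This section is not used in the proof of Theorem~\ref{thm:main}. It treats the
third loss named by \citet{xu2023}, the $\psi$-loss $\psi(z)=\min\{1,(1-z)_+\}$, and
shows that conditions (a)--(c) cannot all be dropped.

\begin{definition}
(Complete Consensus) The raw rankings have complete consensus if there is a ranking
function $f^\circ$ with $(f^\circ(\bm x_u,\bm y_i))_{i\in[m]}\in\Upsilon(m)$ such
that, almost surely, $p_u(\phi)\ge p_u(\phi^{ij})$ whenever
$f^\circ(\bm x_u,\bm y_i)>f^\circ(\bm x_u,\bm y_j)$ and $\phi(i)>\phi(j)$.
\end{definition}

This is a standard property of ranking models \citep{henery1981,critchlow1991}. It
holds when $\Phi_u$ is determined by $\bm x_u$, and when $\Phi_u$ follows a Mallows
model whose center is determined by $\bm x_u$. The usual exchange argument for the
latter fact also gives the next lemma. \citet{xu2023} use the same exchange in the
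proof of their Theorem~1.

\begin{lemma}\label{lem:margin}
Under complete consensus, $f^\circ(\bm x_u,\bm y_i)>f^\circ(\bm x_u,\bm y_j)$
implies $2\wt\eta_{uij}-1\ge(2\eta_{uij}-1)/\Psi_u\ge0$.
\end{lemma}

\begin{corollary}\label{cor:psi}
Let $\upsilon=\psi$, and let Assumptions \ref{as:conv}--\ref{as:lip} hold.
\begin{itemize}
\item[(1)] Under complete consensus, condition (c) of Theorem~\ref{thm:main} holds
with $A=1$.
\item[(2)] If $\F$ and the law of a user's record do not vary with $n$, and
$\lambda_nJ_0\to0$, then $\PP(e(\wt f,f^*)>0)\le C\exp(-cn)$ for some $C,c>0$ that
depend on the problem but not on $n$.
\end{itemize}
\end{corollary}

Part (1) adapts the variance bound for $\psi$-learning in \citet{shen2003}.
Part (2) shows that the original bound holds for the $\psi$-loss without consensus
if its constants may depend on the privacy preferences. The next theorem shows that
this dependence cannot be avoided, and that for a general loss even such constants
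do not suffice.

\begin{theorem}\label{thm:counter}
There are two problems that satisfy Assumptions \ref{as:conv}--\ref{as:lip} with
$\alpha=\gamma=d=1$, $J\equiv0$, $\Psi_u\le3$ and constants free of $n$, and in
which
\[
\liminf_{n\to\infty}\PP\big(e(\wt f,f^*)\ge n^{-3/5}/24\big)>0 .
\]
\begin{itemize}
\item[(1)] In the first, $\upsilon=\psi$, $m=3$, and the first inequality of (c)
holds. Only the common privacy preference varies with $n$, and it tends to
$2\log2$.
\item[(2)] In the second, $\upsilon$ is convex and nonincreasing, $m=2$, and the
second inequality of (c) holds. Nothing varies with $n$.
\end{itemize}
\end{theorem}

In both problems $r_n\asymp(n^{-1}\log n)^{2/3}$, so \eqref{eq:main} with
$\delta_n=n^{-3/5}/24$ would force this probability to zero. The first problem is
also a counterexample to parts (1) and (2) of Theorem~1 of \citet{xu2023}. It
combines two known facts. The chance that the Mallows model inverts a pair depends
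on the gap between the two ranks \citep{mallows1957,liu2021}, and empirical risk
minimization is slow when two distant functions are nearly tied
\citep{mendelson2008}.

\section{Summary}\label{sec:sum}
The convergence rate of personalized ranking under ranking differential privacy
follows from one grid and one exponential moment. The privacy preferences enter
only through the number $\beta$ in \eqref{eq:mom}. The argument proves the theorem
of \citet{xu2023} as printed, and gives vanishing rates for the three losses they
name. For the $\psi$-loss, constants that are uniform in the privacy preferences
require a further condition on the raw rankings, and complete consensus is
sufficient.

\newpage
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\noindent
\textbf{Proof of Lemma \ref{lem:tail}}:
Let $D_f(u)$ be the average of $\Delta_f$ over all ordered pairs for user $u$, and
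put
\[
\bar D_f=\frac1n\sum_{u=1}^nD_f(u)=\wt R_{n,\upsilon}(f)-\wt R_{n,\upsilon}(f_0).
\]
For $f\in\F$, the $D_f(u)$ are i.i.d., with $|D_f|\le B$, $\E D_f=\E\Delta_f$ and
$\E D_f^2\le\E\Delta_f^2$.

Call $f\in\F$ bad if $\E\Delta_f\ge\delta$. Cut $[-C_\F,C_\F]^d$ into
$\lceil4B/\delta\rceil^d\le(5B/\delta)^d$ equal cubes. From each cube that contains
the parameter of a bad function, select one such function. The definition of
$\wt f$ gives $\bar D_{\wt f}\le\lambda_nJ(f_0)\le\delta/2$. So if $\wt f$ is bad,
then by \eqref{eq:lip} the function $f$ selected from its cube has
$\bar D_f\le3\delta/4$.

Fix a bad $f$ and let $t=\beta/(8V)$, so that $|tD_f|\le1$. By \eqref{eq:mom} and
the inequality $\exp(-z)\le1-z+z^2$ for $|z|\le1$,
\[
\E\exp(-tD_f)\le1-t\,\E\Delta_f+t^2\,\E\Delta_f^2
\le1-\tfrac78t\,\E\Delta_f\le\exp(-7t\delta/8).
\]
Markov's inequality now gives
\[
\PP(\bar D_f\le3\delta/4)\le\exp(3nt\delta/4)\,\{\E\exp(-tD_f)\}^n
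\le\exp(-nt\delta/8).
\]
Summing over the selected functions proves the lemma. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:main}}:
Put $\delta=\delta_n$ and $\beta=\delta^{1/(1+\gamma)}/\Lambda\le1$. We check
\eqref{eq:mom} for $f\in\F$ with $\E\Delta_f\ge\delta$.

In case (a), $1\le\E(\Psi_u^\gamma)\le A\delta$, so
$\E\Delta_f^2\le B^2\le AB^2\,\E\Delta_f$.

In case (b), strong convexity and $|\Delta_f|\le\frac K2|g_f-g_{f_0}|$ give
\[
0\le\E\Delta_{(f+f_0)/2}
\le\frac12\E\Delta_f-\frac{\mu}{16}\E(g_f-g_{f_0})^2
\le\frac12\E\Delta_f-\frac{\mu}{4K^2}\E\Delta_f^2 ,
\]
so $\E\Delta_f^2\le(2K^2/\mu)\,\E\Delta_f$.

In case (c), Assumption~\ref{as:noise} gives
\[
\beta\,\PP(\wt w<\beta)\le\beta\,\PP(w<\Psi_u\beta)
\le C_2\,\E(\Psi_u^\gamma)\,\beta^{1+\gamma}=C_2\delta .
\]
When $\gamma=\infty$, the left side is zero because $w=1\ge\Psi_u\beta$. Since
$\beta\le\wt w+\beta I(\wt w<\beta)$,
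\[
\beta\,\E\Delta_f^2\le\E(\wt w\Delta_f^2)+B^2C_2\delta\le(A+B^2C_2)\,\E\Delta_f .
\]

Thus \eqref{eq:mom} holds in every case with a constant $V$, which we enlarge so
that $V\ge B$. Take $C_4=1/(128V)$ and $C_0=\{1+\log(5B)\}/C_4\ge1$. The condition
$\delta\ge C_0r_n$ gives $n\beta\delta\ge C_0d\log(n/d)$. As $\log(n/d)\ge1$, it
follows that $\delta\ge d/n$, and hence
\[
d\log(5B/\delta)\le\{1+\log(5B)\}\,d\log(n/d)\le C_4n\beta\delta .
\]
By Assumption~\ref{as:conv} and Lemma~\ref{lem:tail},
\[
\PP\big(e(\wt f,\wt f^*)\ge\delta^\alpha\big)
\le\PP\big(e_\upsilon(\wt f,\wt f^*)\ge\delta\big)
\le\exp(C_4n\beta\delta-2C_4n\beta\delta)=\exp(-C_4n\beta\delta).
\]
Since $e(\wt f,f^*)\le e(\wt f,\wt f^*)$, this proves \eqref{eq:main}. \qed

\bigskip\noindent
The remaining proofs concern only Section~\ref{sec:psi}.

\bigskip\noindent
\textbf{Proof of Lemma \ref{lem:margin}}:
Fix $(\bm x_u,\epsilon_u)$ and $(i,j)$, and let $h(\phi)$ be the mean of $Y$ given
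$\Phi_u=\phi$. Relabeling the two items shows that $h(\phi^{ij})=-h(\phi)$.

Let $\phi(i)>\phi(j)$ and $\sigma(i)>\sigma(j)$. Passing from $\sigma$ to
$\sigma^{ij}$ loses the concordant pair $\{i,j\}$. It also reverses $\{i,k\}$ and
$\{j,k\}$ for each $k$ with $\sigma(j)<\sigma(k)<\sigma(i)$, and changes no other
pair. At least one of these two pairs was concordant, since otherwise
$\phi(i)<\phi(k)<\phi(j)$. Hence $T(\phi,\sigma^{ij})\le T(\phi,\sigma)-1$. Summing
\eqref{eq:mallows} over $\sigma$, the odds of $Y=1$ are at least $q_u$, so
$h(\phi)\ge1/\Psi_u$. This is also true when $\epsilon_u=\infty$. By complete
consensus, every coefficient in the sum below is nonnegative, and therefore
\[
2\wt\eta_{uij}-1=\sum_{\phi:\,\phi(i)>\phi(j)}\{p_u(\phi)-p_u(\phi^{ij})\}\,h(\phi)
\ge\frac{2\eta_{uij}-1}{\Psi_u}\ge0 ,
\]
as claimed. \qed

\bigskip\noindent
\textbf{Proof of Corollary \ref{cor:psi}}:
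For part (1), Lemma~\ref{lem:margin} gives $\wt w\ge w/\Psi_u$. Let
$\Delta_f^\circ=\frac12\{\psi(Yg_f)-\psi(Yg_{f^\circ})\}$, which is symmetric in
$(i,j)$. Orient the pair so that $g_{f^\circ}\ge1$; then $\wt w=2\wt\eta_{uij}-1$ by
Lemma~\ref{lem:margin}. Put $a=\psi(g_f)$ and $b=1-\psi(-g_f)$, so that
$0\le b\le a$. The variable $2\Delta_f^\circ$ equals $a$ if $Y=1$ and $-b$ if
$Y=-1$. Its absolute value is at most $a$, and its conditional mean is
$\wt\eta_{uij}a-(1-\wt\eta_{uij})b\ge\wt wa$. Hence
$\E(\wt w|\Delta_f^\circ|)\le\E\Delta_f^\circ$ for every $f$. Now
$\Delta_f=\Delta_f^\circ-\Delta_{f_0}^\circ$, $|\Delta_f|\le1$, and
$\E\Delta_{f_0}^\circ\le0$ by Assumption~\ref{as:approx}. Therefore
\[
\E(\wt w\Delta_f^2)\le\E(\wt w|\Delta_f|)
\le\E\Delta_f^\circ+\E\Delta_{f_0}^\circ\le\E\Delta_f .
\]

For part (2), we claim that there is $\delta\in(0,1]$ such that every $f\in\F$ with
$\E\Delta_f<\delta$ minimizes $\wt R$. Lemma~\ref{lem:tail} with $\beta=1$ and
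$V=B^2/\delta$ then gives the result for large $n$, and hence for all $n$ after
enlarging $C$.

If the claim fails, there are $f_k\in\F$ that do not minimize $\wt R$ and have
$\E\Delta_{f_k}\to0$. By Assumption~\ref{as:lip}, a subsequence converges uniformly
to some $\bar f$, which minimizes $\wt R_\psi$. Almost surely
$Yg_{\bar f}\notin(0,1)$, since otherwise $2\bar f$ would have smaller $\psi$-risk.
Thus, for every $f$,
\[
\wt R(\bar f)=\wt R_\psi(\bar f)\le\lim_{s\to\infty}\wt R_\psi(sf)=\wt R(f).
\]
Once $|g_{f_k}-g_{\bar f}|<1$, the event $Yg_{f_k}\le0$ implies $Yg_{\bar f}\le0$
almost surely. So $f_k$ minimizes $\wt R$, a contradiction. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:counter}}:
In both problems the item features are $\bm y_i=i$, and $Y_u$ denotes the value of
$Y$ for user $u$ and the pair $(1,2)$.

For (1), let $\bm x_u=0$, and let $(\Phi_u(1),\Phi_u(2),\Phi_u(3))$ equal $(3,2,1)$
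with probability $11/18$ and $(1,3,2)$ with probability $7/18$. Every raw majority
agrees with $(3,2,1)$ and $w\ge2/9$, so Assumption~\ref{as:noise} holds with
$C_2=9/2$. Let $q_u=q$ for all users. Listing the six outputs in \eqref{eq:mallows}
shows that, for a pair whose raw ranks differ by $+1$ or $+2$, the mean of $Y$ is
respectively
\[
h_1=\frac{q-1}{q+1},\qquad h_2=h_1\,\frac{q^2+3q+1}{q^2+q+1}.
\]
Hence $2\wt\eta_{u13}-1=(11h_2-7h_1)/18>0$ and $2\wt\eta_{u23}-1=h_1>0$, while
\[
\E Y_u=2\wt\eta_{u12}-1=\frac{11h_1-7h_2}{18}=h_1\,\frac{(2q-1)(q-2)}{9(q^2+q+1)} .
\]
The mechanism thus reverses this majority for $1<q<2$ and erases it at $q=2$.

For large $n$, choose $q=q_n\downarrow2$ with $\E Y_u=n^{-1/2}$. Let
$\F=\{f_0,f_1\}$, with parameters $0$ and $1$ and score vectors $(3,2,1)$ and
$(2,3,1)$. The $\psi$-risk dominates $\wt R$ and equals it on $\F$, so we may take
$f^*=\wt f^*=f_0$. Since $D_{f_1}(u)=Y_u/6$,
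\[
e(f_1,f^*)=\E\Delta_{f_1}=n^{-1/2}/6,\qquad \E(\wt w\Delta_{f_1}^2)=n^{-1/2}/12 .
\]
So the assumptions and the first inequality of (c) hold. The estimator is $f_1$
whenever $\sum_uY_u<0$. This event has positive limiting probability, because
$n^{-1/2}\sum_uY_u$ converges in law to $N(1,1)$.

For (2), let $x_u$ be uniform on $[0,2]$, let $2\eta_{u12}-1=z_u=\min\{x_u,1\}$,
and let $\epsilon_u=\log2$. Then $\Psi_u=3$ and $\E(Y_u\mid x_u)=z_u/3$, so
$\wt w=w/\Psi_u$, and Assumption~\ref{as:noise} holds with $C_2=1$. Let
$H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise, and take
\[
\upsilon(z)=\big(H(z)-3z+9/2\big)_+ .
\]
This loss is convex, nonincreasing and $4$-Lipschitz, and it vanishes exactly for
$z\ge2$. The conditional mean of $\upsilon(Y_ug)$ is convex in $g$ and equals
$H(g)-z_ug+9/2$ for $|g|\le2$, so it is minimized at $g=z_u$.

Let $\F=\{f_s:s\in[0,1]\}$, where $f_s(x,\bm y_2)=0$, and $f_s(x,\bm y_1)$ equals
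$x-s^3$ for $x<1$ and $1+s$ for $x\ge1$. Again we may take $f^*=\wt f^*=f_0$, and
\[
2D_{f_s}(u)=\{s^6/2+s^3(3Y_u-x_u)\}\,I(x_u<1)+s(1-3Y_u)\,I(x_u\ge1).
\]
Therefore $\E\Delta_{f_s}=s^6/8$. Also
$e(f_s,f^*)=\frac14\int_0^{s^3}(x/3)\,dx=s^6/24$, so the assumptions hold. Averaging
the last display over users gives
\[
\bar D_{f_s}=a_ns^6+n^{-1/2}(\xi_ns^3+\zeta_ns),
\]
where $0\le a_n\le1/4$ and, by the central limit theorem, $(\xi_n,\zeta_n)$
converges in law to a pair of independent nondegenerate centered normal variables.
The event $\{\xi_n<0,\ \zeta_n<-2\}$ thus has positive limiting probability. On
this event the derivative of $\bar D_{f_s}$ in $s$ is at most
$\frac32s^5-2n^{-1/2}$, which is negative on $[0,n^{-1/10}]$. Every minimizer then
has $s\ge n^{-1/10}$, and so $e(\wt f,f^*)\ge n^{-3/5}/24$. \qed

\end{document}
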